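# The Minimax Rate of Piecewise Polynomial Signals: Exact Constants and the Cost of Sharp Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dragotti and Vetterli showed that wavelet footprints compress bounded piecewise polynomial signals with a distortion that decays exponentially in the rate. We determine the best worst-case rate for this class more precisely, and prove a matching converse. For a fixed degree, $K$ discontinuities, $N$ samples and normalized squared error $\Delta$, we give a formula whose error is $O(\log 2K+K(\Delta+K/N)^{1/32})$. It holds whenever $N$ is at least the number of polynomial coefficients. The error per discontinuity therefore vanishes when $K\to\infty$, $\Delta\to0$ and $K/N\to0$, at any relative speeds. We obtain the corresponding formula for coders whose output is itself piecewise polynomial, with the same degree and at most $K$ discontinuities. If also $N\Delta/K\to\infty$, the best such coder loses asymptotically $\log_2(e/2)\approx0.44$ bits per discontinuity. The codes attaining our bounds are obtained by random selection and are not claimed to be computationally efficient.

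**Index Terms**—Compression, footprints, metric entropy, piecewise polynomials, rate-distortion theory.

## I. INTRODUCTION

Piecewise polynomial signals are a standard test for a compression scheme. They have few parameters, but some of these are locations of discontinuities, and the signal depends on them nonlinearly.

Consider bounded signals with at most $K$ discontinuities and pieces of degree at most $D$. Prandoni and Vetterli [2] analyzed a coder for such signals assisted by an oracle, and approached its performance by dynamic programming. Dragotti and Vetterli [1, Theorem 3 and Appendix C] proved that scalar quantization of locations and footprint coefficients, with $R$ bits, gives a distortion of at most

$$c_6\,2^{-2R/((D+3)K+D+1)}.\tag{1}$$

Tree coders with pruning and joining also achieve exponential decay [3]. Bounds on the $\epsilon$-entropy in continuous time appear in [4] and, for step functions, in [5]. For one jump of known height at a uniformly random location, Wagner and Ballé [6] found the optimal quantizer exactly, and its reconstructions are not steps. Random jump processes are studied in [7].

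The constant $c_6$ is not determined in [1]. Changing it by a fixed factor changes the rate by an amount proportional to $K$. To our knowledge, this term of the optimal rate has not been identified, even for $D=0$.

In this paper, we identify it for many discontinuities, small distortion and long average piece length. Theorem 1 gives upper and lower bounds that are uniform in the signal length, in $K$ and in the distortion. They require no separation between discontinuities and no minimum jump size. They also describe the transition that occurs when locations become known to within one sample. Before that transition, reconstructing sharp edges is strictly suboptimal, and we compute the loss.

Several tools are borrowed. The converse uses the exponential weighting behind Shannon's lower bound [8], and the last step of the construction is Rogers' random covering argument [9]. The maximum entropy property of the logistic law [10] and the formula for its squared distance to a step [11] are known. The main work is to combine these tools over many dependent discontinuities, with errors controlled uniformly in $K$.

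Section II treats one discontinuity, and Section III describes how neighboring discontinuities interact. Section IV states the main theorem, Section V evaluates it in two regimes, and Section VI concludes. The longer proofs are in the appendices.

## II. CODING A SINGLE DISCONTINUITY

Let $u_k[n]=1_{n\ge k}$ be the unit step at $k\in\mathbb Z$. A decoder that knows $k$ only approximately must output one sequence that is close to many steps. The following quantity measures how many steps one sequence can serve.

*Definition 1:* A *profile* is a real sequence $h$ for which $q_k(h)=\|u_k-h\|^2$ is finite. For $\gamma>0$, put

$$Z(\gamma)=\sup_h\sum_{k\in\mathbb Z}e^{-\gamma q_k(h)}.$$

If $h$ is required to be a step, the value is $Z^\circ(\gamma)=\sum_ke^{-\gamma|k|}=\coth(\gamma/2)$.

*Proposition 1:* For all $\gamma>0$,

$$\max\{1,2/\gamma\}\le Z^\circ(\gamma)\le Z(\gamma)\le1+4/\gamma,\tag{2}$$

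$$e/\gamma\le Z(\gamma)\le(e/\gamma)\,e^{\gamma/6}.\tag{3}$$

*Proof:* See Appendix A. ∎

The lower bound in (3) comes from a logistic edge. For small $\gamma$, such an edge serves about $e/2$ times as many locations as a sharp one. To build codes, we also need profiles with a short transition.

*Proposition 2:* The following hold for $Z$, and also for $Z^\circ$ with steps as profiles. The constant $C$ is absolute.

(a) $Z(\gamma)$ is nonincreasing and $\gamma^4Z(\gamma)$ is nondecreasing.

(b) For $\gamma>0$ and $0<\eta<1/2$, there are an integer $\beta\le C\gamma^{-1}\ln(1/\eta)$, a set $S\subset\{0,\dots,\beta\}$ and a profile $0\le h\le1$, equal to $0$ for $n<0$ and to $1$ for $n\ge\beta$, such that

$$z:=\sum_{k\in S}e^{-\gamma q_k(h)}\ge(1-\eta)Z(\gamma),\qquad\sum_{k\in S}(\gamma q_k(h))^2e^{-\gamma q_k(h)}\le Cz.$$

*Proof:* See Appendix A. ∎

## III. DEPENDENCY ACROSS DISCONTINUITIES

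### A. Preliminaries

Fix $D\ge0$. From now on, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $D$. For $K\ge1$, write

$$d=D+1,\qquad m=d(K+1),\qquad s=K+\frac m2,\qquad L=\frac N{K+1}.$$

Thus $2s=(D+3)K+D+1$, as in (1). We always assume $N\ge m$ and $0<\Delta\le1$, and we put $E=N\Delta$.

Let $\mathcal S$ be the set of $x\in\mathbb R^N$ for which there are integer *breaks* $0=k_0<k_1<\dots<k_K<k_{K+1}=N$ and polynomials $P_i$ of degree at most $D$ with $x[n]=P_i(n)$ on $[k_i,k_{i+1})$. Adjacent polynomials may coincide, so fewer than $K$ discontinuities are allowed. Put $\ell_i=k_{i+1}-k_i$. The class of [1], with the amplitude bound normalized to one, is

$$\mathcal P=\{x\in\mathcal S:\max_n|x[n]|\le1\}.$$

*Definition 2:* $R(\Delta)$ is the natural logarithm of the smallest size of a codebook in $\mathbb R^N$ that contains, for every $x\in\mathcal P$, a vector $g$ with $\|x-g\|^2\le N\Delta$. The *sharp-edge* rate $R^\circ(\Delta)$ is defined in the same way with codebooks contained in $\mathcal S$.

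Rates are thus measured in nats. Every quantity defined below through $Z$ has a counterpart, marked $\circ$, defined through $Z^\circ$. Propositions 3 and 4 and their proofs apply to both.

We use two elementary facts. Let $I$ consist of the integers in $[k,k+\ell)$, let $\deg P\le\min(D,\ell-1)$, and put $p(t)=P(k+\ell t)$. Equivalence of norms and comparison with Riemann sums give

$$\sup_{|t|\le10}\big(|p(t)|+|p'(t)|\big)\le C\Big(\ell^{-1}\sum_IP^2\Big)^{1/2},\tag{4}$$

$$\sum_IP^2=(\ell+O(1))\|p\|_{L^2[0,1]}^2,\qquad\sup_{[0,1]}|p|\le(1+C/\ell)\max_I|P|.\tag{5}$$

On a piece with at most $D$ samples, we always use the interpolating polynomial of lowest degree.

### B. The Transfer Operator

Give the polynomials of degree at most $D$ the Euclidean structure of $L^2[0,1]$, with volume element $dp$. Let

$$B=\{p:\sup_{[0,1]}|p|\le1\},\qquad d\nu=\frac{dp}{\omega_d}\ \text{ on }B,\qquad\omega_d=\frac{\pi^{d/2}}{\Gamma(1+d/2)}.$$

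After rescaling each piece to $[0,1]$, the $i$th jump is $J_i=p_i(0)-p_{i-1}(1)$. A large jump needs a more accurate location than a small one. Consecutive jumps share a polynomial, so their costs are linked along a chain.

*Definition 3:* For $\theta>0$, let $w_\theta(J)=1/Z(\theta J^2)$, with $w_\theta(0)=0$. Let $\Lambda(\theta)$ be the spectral radius of the operator on $C[-1,1]$ given by

$$(T_\theta\varphi)(y)=\int_Bw_\theta(p(0)-y)\,\varphi(p(1))\,d\nu(p).$$

The spectral radius equals $\lim_n\|T_\theta^n1\|_\infty^{1/n}$, so it is monotone in the kernel. Put $\bar w=\min(1,\theta)$. By (2),

$$cJ^2\bar w\le w_\theta(J)\le C\bar w\qquad(|J|\le3).\tag{6}$$

*Proposition 3:* We have $\Lambda(\theta)\asymp\bar w$. If $w_1,\dots,w_K\ge0$ satisfy $\int_{-2}^2|w_i-w_\theta|\,dJ\le\delta_i\bar w$, then

$$c\prod_i(1-C\delta_i)_+\le\Lambda(\theta)^{-K}\int_{B^{K+1}}\prod_{i=1}^Kw_i(J_i)\,d\nu^{K+1}\le C\prod_i(1+C\delta_i).$$

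*Proof:* By (6), $T_\theta1\asymp\bar w$ uniformly, so $\Lambda\asymp\bar w$. The operator is positive, and it is compact because $w_\theta$ is continuous. The Krein–Rutman theorem [12] states that such an operator, if its spectral radius is positive, has a nonzero eigenfunction $\varphi\ge0$ with that eigenvalue.

Normalize $\int\varphi(p(1))\,d\nu=1$. Then $\varphi\le C$ by (6). Since $p(0)$ has a bounded density under $\nu$, the set $|p(0)-y|<c$ carries at most half of this integral. Hence $\varphi\ge c$, again by (6).

The operator $T_i$ with kernel $w_i$ therefore satisfies $T_i\varphi=(1+O(\delta_i))\Lambda\varphi$ pointwise. The integral in the statement is $\int(T_1\cdots T_K1)(p(1))\,d\nu$, and comparing $1$ with $\varphi$ completes the proof. ∎

For small $\theta$, the kernel is nearly proportional to $J^2$. Call $\lambda_D$ the spectral radius for the kernel $J^2$.

*1) Piecewise Constant Signals:* Here $\nu$ is the uniform probability on $[-1,1]$. The function $1/\sqrt5+y^2$ is a positive eigenfunction, and $\lambda_0=1/3+1/\sqrt5$.

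*2) Piecewise Polynomial Signals:* Put $\mu_0=\nu(B)$, $\mu_2=\int p(0)^2d\nu$ and $\mu_{22}=\int p(0)^2p(1)^2d\nu$. The measure $\nu$ is invariant under $p\mapsto-p$ and $p(t)\mapsto p(1-t)$. Substitution then shows that $\sqrt{\mu_{22}}+\sqrt{\mu_0}\,y^2$ is a positive eigenfunction, and

$$\lambda_D=\mu_2+\sqrt{\mu_0\mu_{22}}.$$

For instance, $\lambda_1=4/(3\sqrt3\,\pi)$.

## IV. COMPRESSION

We now combine the costs of coefficients and locations, with $\theta$ acting as a Lagrange multiplier for the squared error. Define

$$F(\Delta)=\max_{\theta>0}\Big\{\frac m2\ln\theta+K\ln\Lambda(\theta)-\theta N\Delta\Big\}+\ln\frac{N^s}{\Gamma(s+1)}.\tag{7}$$

By Proposition 2(a), $\Lambda(\theta)$ is nondecreasing and $\Lambda(\theta)/\theta^4$ is nonincreasing. The maximum is therefore attained with

$$m/2\le\theta E\le m/2+4K,\qquad\text{so that}\qquad\theta\asymp1/(L\Delta).\tag{8}$$

It is useful to compare $F$ with the rougher quantity

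$$H(\Delta)=\frac m2\ln\frac1\Delta+K\ln\min\Big\{L,\frac1\Delta\Big\}.$$

*Proposition 4:* We have $F(\Delta)=H(\Delta)+O(K)$, and

$$\frac m2\ln\frac1\Delta-CK\le R(\Delta)\le R^\circ(\Delta)\le H(\Delta)+CK.$$

*Proof:* See Appendix B. ∎

Our main result resolves the $O(K)$ term.

***Theorem 1:*** *For every $D\ge0$ there is a constant $C$ with the following property. Let $K\ge1$, $N\ge(D+1)(K+1)$ and $0<\Delta\le1$, and put $\varepsilon=\Delta+(K+1)/N$. Then*

$$-C-CK\varepsilon^{1/32}\le R(\Delta)-F(\Delta)\le4\ln K+C+CK\varepsilon^{1/32}.$$

*The same bounds hold for $R^\circ(\Delta)-F^\circ(\Delta)$.*

*Proof:* See Appendices C and D. ∎

In particular, $R(\Delta)=H(\Delta)+O(K)$. Inverting this relation, the least normalized distortion attainable with $R$ bits is

$$\asymp\min\big\{2^{-R/s},\ (L^K2^{-R})^{2/m}\big\},$$

with constants independent of $N$ and $K$. The first term has the exponent of (1). The second decays faster and takes over at $\Delta\asymp1/L$.

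## V. APPLICATIONS

Formula (7) becomes explicit on either side of this transition.

### A. Locations Coded Coarsely

*Corollary 1:* If $L\Delta\ge1$, then, up to errors $O(\ln2K+K\Delta^{1/32}+K/(L\Delta))$,

$$R(\Delta)=s\ln\frac1\Delta+K\ln\frac{\lambda_D}e,\qquad R^\circ(\Delta)=s\ln\frac1\Delta+K\ln\frac{\lambda_D}2.$$

*Proof:* By (3), $\Lambda(\theta)=(\theta\lambda_D/e)e^{O(\theta)}$. Since $2/\gamma\le\coth(\gamma/2)\le1+2/\gamma$, also $\Lambda^\circ(\theta)=(\theta\lambda_D/2)e^{O(\theta)}$. On the range (8), the factors $e^{O(\theta)}$ contribute $O(K/(L\Delta))$ to (7). Without them, the maximizer is $\theta=s/E$, which lies in that range. Apply Stirling's formula and Theorem 1, noting that $\varepsilon\le2\Delta$. ∎

Consequently, if $K\to\infty$, $\Delta\to0$ and $L\Delta\to\infty$, then

$$\frac{R^\circ(\Delta)-R(\Delta)}K\to\ln\frac e2.$$

At equal rates, this is a factor $(e/2)^{2/(D+3)}$ in distortion, or about $0.89$ dB for piecewise constant signals.

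At least this loss is suffered by every coder with outputs in $\mathcal S$, even if it quantizes all parameters jointly. The full-depth Haar footprint coder has such outputs [1, Proposition 2]. So does the higher-degree footprint coder when its quantized coefficients obey the constraint of [1, Proposition 4].

### B. Locations Coded to the Sample

*Corollary 2:* If $L\Delta\le1$, then both $R(\Delta)$ and $R^\circ(\Delta)$ equal

$$\frac m2\ln\frac d{(d+2)\Delta}+K\ln\frac{2e\mu_0L}{d+2}+O\big(\ln2K+KL^{-1/32}+K\sqrt{L\Delta}\big).$$

*Proof:* By (2), $0\le1-w_\theta(J)\le4/(4+\theta J^2)$, so $T_\theta1=\mu_0+O(\theta^{-1/2})$. On the range (8) we have $\Lambda\asymp1$, and hence $\ln\Lambda=\ln\mu_0+O(\sqrt{L\Delta})$. The same holds for $\Lambda^\circ$. With $\Lambda$ replaced by $\mu_0$, the maximizer in (7) is $m/(2E)$. Apply Stirling's formula, the identity $N/(s+1)=2L/(d+2)$, and Theorem 1. ∎

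## VI. CONCLUSIONS

For a fixed degree, we have determined the minimax rate of bounded piecewise polynomial signals up to $o(K)$ when there are many discontinuities, the distortion is small and the average piece is long. The answer is governed by an edge profile and a transfer operator. Sharp edges cost $\log_2(e/2)$ extra bits each when $L\Delta\to\infty$, and asymptotically nothing when $L\Delta\to0$. We have not optimized the exponent $1/32$, and attaining these rates with a fast encoder remains open.

## APPENDIX A

### A. Proof of Proposition 1

Since $\|u_k-u_l\|^2=|k-l|$, the set $\{k:q_k(h)\le y\}$ has diameter at most $4y$. Therefore

$$\sum_ke^{-\gamma q_k(h)}\le\int_0^\infty\gamma e^{-\gamma y}(1+4y)\,dy=1+4/\gamma.$$

The rest of (2) is immediate.

Let $\sigma(t)=1/(1+e^{-t})$ and $h_\tau[n]=\int_n^{n+1}\sigma(\gamma(t-\tau))\,dt$. Jensen's inequality and direct integration (see also [11]) give

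$$\gamma q_k(h_\tau)\le\gamma\int\big(1_{t\ge k}-\sigma(\gamma(t-\tau))\big)^2dt=-1-\ln\sigma'(\gamma(k-\tau)).$$

Thus $\sum_ke^{-\gamma q_k(h_\tau)}\ge e\sum_k\sigma'(\gamma(k-\tau))$. The right side has average $e/\gamma$ over $\tau\in[0,1]$, which proves the lower bound in (3).

For the upper bound, fix $h$ and let $z=\sum_ke^{-\gamma q_k(h)}$. Let $\xi$ take the value $k$ with probability $e^{-\gamma q_k(h)}/z$. This law has exponential tails. Call its entropy $\mathsf H$, and let $\xi'$ be an independent copy. Then

$$\ln z=\mathsf H-\gamma\,\mathbb Eq_\xi(h),\qquad\mathbb Eq_\xi(h)\ge\sum_n\operatorname{Var}(u_\xi[n])=\tfrac12\mathbb E|\xi-\xi'|.$$

Add to $\xi$ an independent uniform variable on $[0,1]$. The sum has differential entropy $\mathsf H$. Call its density $f$ and its distribution function $G$. We have

$$y:=\int G(1-G)=\tfrac12\mathbb E|\xi-\xi'|+\tfrac16\mathbb P(\xi=\xi').$$

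Jensen's inequality gives $\ln y\ge\int f\ln(G(1-G)/f)=\mathsf H-2$. Hence

$$\ln z\le2+\ln y-\gamma y+\gamma/6\le1-\ln\gamma+\gamma/6.\qquad∎$$

### B. Proof of Proposition 2

By (2), $Z(\gamma/2)\le5Z(\gamma)$. The function $\ln Z$ is convex and nonincreasing, so its right derivative is at least $-2(\ln5)/\gamma>-4/\gamma$. This proves (a).

For (b), choose $h$ whose sum in Definition 1 is at least $(1-\eta/2)Z(\gamma)$. Let $S=\{k:\gamma q_k(h)\le2\ln(10/\eta)\}$. The terms outside $S$ contribute at most $(\eta/10)Z(\gamma/2)\le\eta Z(\gamma)/2$.

Translate so that $\min S=0$, and put $\beta=\max S\le8\gamma^{-1}\ln(10/\eta)$. Clip $h$ to $[0,1]$, and set it to $0$ for $n<0$ and to $1$ for $n\ge\beta$. This does not increase $q_k$ for $k\in S$, and it leaves a step unchanged. Finally, $t^2e^{-t}\le Ce^{-t/2}$ bounds the second sum in (b) by $CZ(\gamma/2)\le Cz$. ∎

## APPENDIX B

### A. Rounding the Breaks

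Let $x\in\mathcal P$ and let $r\ge1$ be an integer. Move each of $k_1,\dots,k_K$ down to a multiple of $r$, allowing empty pieces. On the new $i$th piece, use $P_i$ if $\ell_i\ge r$ and zero otherwise. Call the result $x'$.

By (4), $x'$ is bounded. It differs from $x$ in at most $2(r-1)$ samples per piece. Thus

$$\max_n|x'[n]|\le C,\qquad\|x-x'\|^2\le CK(r-1).\tag{9}$$

### B. Proof of Proposition 4

The estimate for $F$ follows from (8), from $\Lambda\asymp\min(1,\theta)$, and from $\ln(N^s/\Gamma(s+1))=s\ln L+O(K)$.

For the upper bound, take $r=1+\lfloor cL\Delta\rfloor$ with $c$ so small that $\|x-x'\|\le\sqrt E/2$. The number of rounded partitions is at most

$$\binom{\lfloor N/r\rfloor+K}K\le\big(C\min\{L,1/\Delta\}\big)^K.$$

For each of them, $x'$ lies in a ball of radius $C\sqrt N$ in a linear subspace of $\mathcal S$ of dimension at most $m$. This ball has a $\sqrt E/2$-net with at most $(C/\sqrt\Delta)^m$ points.

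For the lower bound, fix a partition with all $\ell_i\ge\lfloor L\rfloor\ge d$. By (4), $\mathcal P$ contains a product of $K+1$ balls of dimension $d$ and radius $c\sqrt L$. Its volume is at least $(cL)^{m/2}$, while one codeword covers a volume of at most $(CE/m)^{m/2}\le(CL\Delta)^{m/2}$. ∎

## APPENDIX C

### Proof of Theorem 1: Lower Bound

Let $\varepsilon_0$ be a sufficiently small constant. If $\varepsilon>\varepsilon_0$, then $\min\{L,1/\Delta\}\le2/\varepsilon_0$, and Proposition 4 gives both bounds of the theorem. Here and in Appendix D, we therefore assume $\varepsilon\le\varepsilon_0$ and put

$$\eta=\varepsilon^{1/8},\qquad\text{so that}\qquad\Delta\le\eta^8,\quad1/L\le\eta^8.$$

Let $\theta$ maximize (7), and write $w=w_\theta$. We place a measure on a family of signals and bound the mass that one codeword can cover.

*1) The Measure:* Let $\mathcal G$ consist of all breaks and polynomials $p_0,\dots,p_K\in B$ with every $\ell_i\ge\eta L$ and every $|J_i|\ge\eta$. Each element defines a signal in $\mathcal P$ through $P_i(n)=p_i((n-k_i)/\ell_i)$. Its pieces have slopes at most $C/(\eta L)$. Give $\mathcal G$ the measure $\mu$ that counts the breaks and has density

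$$\prod_{i=0}^K(\theta\ell_i/\pi)^{d/2}\prod_{i=1}^Kw(J_i)$$

with respect to $dp_0\cdots dp_K$.

Put $r_0=\lceil\eta L\rceil+1$ and $N'=N-(K+1)r_0\ge(1-3\eta)N$. Map real points $0=t_0<t_1<\dots<t_K<t_{K+1}=N'$ to $k_i=\lfloor t_i\rfloor+ir_0$. Then $\ell_i\ge t_{i+1}-t_i+\eta L$, and each set of breaks has a preimage of volume at most one. Dirichlet's integral gives

$$\sum_{\text{all }\ell_i\ge\eta L}\ \prod_i\ell_i^{d/2}\ge\frac{\Gamma(1+d/2)^{K+1}(N')^s}{\Gamma(s+1)}.$$

Combining this with Proposition 3 for $w_i=w1_{|J|\ge\eta}$, we obtain

$$\mu(\mathcal G)\ge c\exp(F+\theta E-CK\eta).\tag{10}$$

*2) Matching Breaks:* Fix a codeword $g$, and let $\mathcal A\subset\mathcal G$ be the set where $\|x-g\|^2\le E$. If $\mathcal A$ is nonempty, fix one element and mark its data by a star. Then $\|x-x^*\|^2\le4E$ on $\mathcal A$. Put

$$a=\lfloor L\sqrt\Delta\rfloor,\qquad W_j=[k_j^*-a,k_j^*+a),\qquad V_j=\{n:|n-k_j^*|<\eta L/2\}.$$

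The $V_j$ are disjoint, and $a+1\le2\eta^4L$. The windows $W_j$ may be empty.

In the unrestricted problem, call every $j\in\{1,\dots,K\}$ *usable*. In the sharp-edge problem, call $j$ usable if $g$ has exactly one break in $V_j$, and this break is within $\eta L/4$ of $k_j^*$.

If $g\in\mathcal S$ has no break within $\eta L/4$ of $k_j^*$, then (4), applied on both sides of $k_j^*$, gives $\|g-x^*\|_{V_j}^2\ge c\eta^3L$. This occurs for at most $CK\Delta/\eta^3$ indices. Since $g$ has only $K$ breaks, at most as many of the remaining $V_j$ contain two or more. So at most $CK\Delta/\eta^3$ indices are unusable.

A break $k_i$ of $x\in\mathcal A$ is *matched* to $j$ if $j$ is usable and $|k_i-k_j^*|\le a$. This correspondence is one-to-one.

Suppose that $k_i$ is farther than $a$ from every $k_j^*$. Then $x^*$ is a single polynomial on $[k_i-a-1,k_i+a]$. By the slope bound and $|J_i|\ge\eta$, we have $|x-x^*|\ge\eta/4$ on one half of this interval. These intervals are disjoint, so there are at most $64E/(\eta^2(a+1))$ such breaks. Altogether, the number $u$ of unmatched breaks satisfies

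$$u\le U:=CK\sqrt\Delta/\eta^2.$$

*3) Replacing Edges by Steps:* Let $k_i$ be matched to $j$. Put $y_j^-=P_{j-1}^*(k_j^*)$ and $y_j^+=P_j^*(k_j^*)$. On each outer quarter of $V_j$, both $x$ and $x^*$ are polynomials. By (4) and the slope bound, for $|t-k_j^*|\le a$,

$$|P_{i-1}(t)-y_j^-|,\ |P_i(t)-y_j^+|\le\delta_j:=C\frac{\|x-x^*\|_{V_j}}{\sqrt{\eta L}}+C\frac{\sqrt\Delta}\eta.$$

Here $\sum_j\delta_j^2\le CK\Delta/\eta^2$. Proposition 2(a) gives $w(J_i)\le w(J_j^*)(1+2\delta_j/\eta)^8$, and (2) gives $w\le2\theta$ on $[-2,2]$. If $I$ is the set of matched indices $j$, the Cauchy–Schwarz inequality yields

$$\prod_iw(J_i)\le e^{CK\eta}(2\theta)^u\prod_{j\in I}w(J_j^*).\tag{11}$$

Let $\kappa_j$ be the break matched to $j\in I$. Define $\tilde x$ by replacing $x$ with $y_j^-+J_j^*u_{\kappa_j}$ on each such $W_j$. Then

$$\|x-\tilde x\|^2\le2a\sum_j\delta_j^2\le CE\sqrt\Delta/\eta^2\le C\eta^2E.$$

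In the unrestricted problem, put $\tilde g=g$. In the sharp-edge problem, modify $g$ on the same windows in the same way, using its own break in $V_j$. The estimate on the outer quarters applies to $g-x^*$, so $\|g-\tilde g\|^2\le C\eta^2E$. In both cases, $\tilde g$ depends on $x$ only through $I$, and

$$\|\tilde x-\tilde g\|^2\le(1+C\eta)E.\tag{12}$$

Let $h_j=(\tilde g-y_j^-)/J_j^*$ on $W_j$, extended by $0$ for $n<k_j^*-a$ and by $1$ for $n\ge k_j^*+a$. In the sharp-edge problem, $h_j$ is a step. With $W=\bigcup_{j\in I}W_j$,

$$\|\tilde x-\tilde g\|^2=\|x-g\|_{W^c}^2+\sum_{j\in I}(J_j^*)^2q_{\kappa_j}(h_j).\tag{13}$$

*4) Integration:* Fix $I$. By (8) and (12), the indicator of the corresponding part of $\mathcal A$ is at most $\exp(\theta E+CK\eta-\theta\|\tilde x-\tilde g\|^2)$. Insert this bound, (11) and (13) into the integral defining its mass.

For fixed breaks, each piece loses at most $4a$ samples to $W$. By (4) and (5), the sum of $P_i^2$ over its remaining samples is at least $(1-C\eta)\ell_i\|p_i\|^2$, for every polynomial $p_i$. Gaussian integration gives

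$$\prod_i(\theta\ell_i/\pi)^{d/2}\int_{\mathbb R^m}e^{-\theta\|x-g\|_{W^c}^2}\,dp_0\cdots dp_K\le e^{CK\eta}.$$

Next, by Definition 1, the sum over each matched location satisfies

$$w(J_j^*)\sum_\kappa e^{-\theta(J_j^*)^2q_\kappa(h_j)}\le1.$$

There are at most $N^u/u!$ choices of unmatched breaks and $K^u/u!$ choices of $I$. Since $2\theta N\le CK/\Delta$, they contribute at most

$$\sum_{u\le U}\frac{K^u}{u!}\frac{(CK/\Delta)^u}{u!}\le\Delta^{-3U}e^{CK\Delta}\le e^{CK\eta}.$$

The last step uses $\sqrt\Delta\ln(1/\Delta)\le C\Delta^{3/8}\le C\eta^3$.

We conclude that $\mu(\mathcal A)\le\exp(\theta E+CK\eta)$. By (10), every admissible codebook has at least $c\exp(F-CK\eta)$ elements. ∎

## APPENDIX D

### Proof of Theorem 1: Upper Bound

We construct a measure on codewords that gives mass at least one to a neighborhood of every signal. We then bound its total mass and sample from it.

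*1) A Coarse Description:* Put $r=1+\lfloor\sqrt\eta L\Delta\rfloor$ and $b=\lceil\eta^4L\rceil\ge r$. Round $x$ to $x'$ as in (9), so that $\|x-x'\|^2\le C\sqrt\eta E$. From now on, $k_i$ denotes a rounded break.

For $0\le i\le K+1$, let $c_i=b\lfloor k_i/b\rfloor$, and put $l_i=c_{i+1}-c_i$. Piece $i$ is *long* if $l_i\ge\eta L$ and *short* otherwise. A break between two long pieces is *isolated*. The other breaks among $k_1,\dots,k_K$ are *listed*.

A long piece retains its polynomial $P_i$. By (4) and (5), $|P_i|\le1+\eta$ on $[c_i,c_{i+1}]$. Write

$$P_i(c_i+l_it)=(1+C_0\eta)\,p_i(t).$$

Partition the polynomial space into cubes of side $\eta$ in orthonormal coordinates. For a large constant $C_0$, the cube $Q_i$ containing $p_i$ lies in $B$.

The *description* of $x$ consists of all the $c_i$, the listed breaks, and the cubes $Q_i$ of the long pieces. Fix a description through Step 3.

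For an isolated break, put $W_i=[c_i-b,c_i+2b)$ and

$$\hat J_i=C_1\eta+\inf\{|p'(0)-p(1)|:p\in Q_{i-1},\ p'\in Q_i\}.$$

For a large constant $C_1\ge1$, we have $|P_i-P_{i-1}|\le\hat J_i$ on $W_i$. These windows are disjoint, and each lies within its two adjacent pieces.

Assign coordinates $v_i\in\mathbb R^d$ to each piece as follows.

- For a long piece, $v_i=(1+C_0\eta)\sqrt{l_i}\,p_i$. It lies in a known cube of side $\rho_i=(1+C_0\eta)\eta\sqrt{l_i}$.
- For a short piece, both ends are known. Let $v_i$ be the coordinates of $x'$ in an orthonormal basis of the polynomial sequences on that piece, padded with zeros if necessary. By (9), it lies in a known cube of side $\rho_i=C\sqrt{\eta L}$.

In both cases $\rho_i\ge\eta^{3/2}\sqrt L$. Write $v=(v_i)\in\mathbb R^m$. Conversely, any $\hat v\in\mathbb R^m$ determines polynomials $\hat P_i$, with padded coordinates ignored.

*2) Codewords:* For each isolated break, let $\theta_i\ge m/(2E)$ be a parameter, to be chosen in Step 3. Fix $h_i,S_i,z_i,\beta_i$ as in Proposition 2(b) for $\gamma=\theta_i\hat J_i^2$. Then

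$$\beta_i\le C\ln(1/\eta)L\Delta/\eta^2\le\eta b.$$

Given $\hat v$ and integers $t_i\in[c_i-\eta b,c_i+b)$, define $g$ to be $\hat P_i$ on the part of piece $i$ outside the windows. On $W_i$, put

$$g[n]=(1-h_i[n-t_i])\hat P_{i-1}(n)+h_i[n-t_i]\hat P_i(n).$$

This definition does not use the exact isolated breaks. In the sharp-edge problem, $g\in\mathcal S$.

Write $x'-g=f_1+f_2$, where $f_2=(u_{k_i}-h_i[\cdot-t_i])(P_i-P_{i-1})$ on $W_i$ and $f_2=0$ elsewhere. Then

$$\|f_2\|^2\le Y:=\sum_{i\text{ isolated}}\hat J_i^2\,q_{k_i-t_i}(h_i).$$

Outside the windows, $f_1=P_i-\hat P_i$. Inside a window, it is a convex combination of two such differences. Since $b/l_i\le2\eta^3$ for long pieces, (4) and (5) give $\|f_1\|^2\le(1+C\eta^3)\|v-\hat v\|^2$. They also bound the energy of $f_1$ in the windows by $C\eta^3\|v-\hat v\|^2$. Hence

$$\|x'-g\|^2\le(1+C\eta)\big(\|v-\hat v\|^2+Y\big).$$

Put $E_1=(1-1/(8K)-C_2\eta^{1/4})^2E\ge E/2$, with $C_2$ a large constant. Call $(t,\hat v)$ *good* for $x$ if $\|v-\hat v\|^2+Y\le E_1$. A good pair satisfies

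$$\|x-g\|\le(1-1/(8K))\sqrt E.\tag{14}$$

Use counting measure for the $t_i$. For each scalar coordinate of $\hat v_i$, use the density $\exp(-\delta/(\eta\rho_i))$, where $\delta$ is the distance to the known interval for that coordinate. The product measure has total mass at most

$$e^{CK\eta}\prod_{i=0}^K\rho_i^d\prod_{i\text{ isolated}}b.\tag{15}$$

By the Cauchy–Schwarz inequality, its density at a good pair is at least

$$\exp\big(-\sqrt{mE}/(\eta^{5/2}\sqrt L)\big)\ge e^{-CK\eta}.$$

*3) Allocating the Distortion:* Regard the differences $k_i-t_i$ as independent random variables on $S_i$, with probabilities $\exp(-\theta_i\hat J_i^2q_k(h_i))/z_i$. All the resulting $t_i$ are allowed, because $\beta_i\le\eta b$. By Proposition 2(b), the $i$th term $Y_i$ of $Y$ satisfies $\mathbb E(\theta_iY_i)^2\le C$.

Let $\vartheta_j=(1+1/K)^jm/(2E_1)$. For $j\ge0$ and $0\le l\le K$, consider the setting

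$$\theta=\vartheta_j,\qquad\theta_i=\vartheta_{j+1}\ \ (i\le l),\qquad\theta_i=\vartheta_j\ \ (i>l).$$

By Chebyshev's inequality, there is a constant $C_3$ such that, in every setting, the event $\mathcal E=\{\theta|Y-\mathbb EY|\le C_3\sqrt K\}$ has probability at least $1/2$. Put

$$\Phi=\mathbb EY+(m/2+C_3\sqrt K)/\theta.$$

Run through the pairs $(j,l)$ in lexicographic order. Initially $\Phi>E_1$. Each move changes at most one profile, or changes only $\theta$, so it changes $\Phi$ by at most $C/\theta$. Moreover, $\Phi\le CK/\theta$.

Stop at the first setting with $\Phi\le E_1$. It depends only on the description, and it has $j\le CK$, $\theta\asymp K/E$ and $\Phi\ge E_1-C/\theta$. On $\mathcal E$, therefore,

$$X:=\theta(E_1-Y)\in[m/2,\ m/2+C\sqrt K].$$

For each outcome in $\mathcal E$, the good $\hat v$ form a ball. By Stirling's formula, its volume is

$$(\pi/\theta)^{m/2}\frac{X^{m/2}}{\Gamma(m/2+1)}\ge\frac c{\sqrt K}(\pi/\theta)^{m/2}e^{\theta E_1-\theta Y}.$$

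Since $\theta\le\theta_i$, the factor $e^{-\theta Y}$ is at least $\prod_iz_i$ times the probability of the outcome. Proposition 2 gives $z_i\ge(1-\eta)(1+1/K)^{-4}/w_\theta(\hat J_i)$. Summing over $\mathcal E$, the good pairs have mass at least

$$\frac c{\sqrt K}\,e^{\theta E_1-CK\eta}(\pi/\theta)^{m/2}\prod_{i\text{ isolated}}w_\theta(\hat J_i)^{-1}.$$

Divide the measure by this number. Every signal with the given description now has good pairs of mass at least one. By (15), the total mass is at most

$$C\sqrt K\,e^{CK\eta-\theta E_1}(\theta/\pi)^{m/2}\prod_{i=0}^K\rho_i^d\prod_{i\text{ isolated}}b\,w_\theta(\hat J_i).\tag{16}$$

*4) Summing over Descriptions:* Only $O(K)$ values of $\theta$ occur. Fix one of them, and sum (16) over all descriptions, first with the lengths $l_i$ fixed.

A listed break has at most $2b/r\le Cb\eta^{-1/2}\bar w$ possible positions. For a long piece, $\rho_i^d=(1+C_0\eta)^dl_i^{d/2}\omega_d\,\nu(Q_i)$. For a short piece, $\rho_i^d\le C(\eta L)^{d/2}\omega_d\,\nu(B)$.

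On $Q_{i-1}\times Q_i$, we have $w_\theta(\hat J_i)\le w_\theta(|J_i|+C_1\eta)$. By monotonicity and (6),

$$\int_{-2}^2\big(w_\theta(|J|+C_1\eta)-w_\theta(J)\big)\,dJ\le C\eta\bar w.$$

The sum over cubes is thus bounded by an integral over $B^{K+1}$. Apply Proposition 3 with $w_i(J)=w_\theta(|J|+C_1\eta)$ at isolated breaks and $w_i=\bar w$ at listed breaks. Charge the extra factor $C\eta^{-1/2}$ of each listed break to an adjacent short piece. The sum of (16) is then at most

$$C\sqrt K\,e^{CK\eta-\theta E_1}\frac{\theta^{m/2}\Lambda(\theta)^K}{\Gamma(1+d/2)^{K+1}}\ b^K\sum_{(l_i)}\prod_{i=0}^K\alpha_i(l_i).\tag{17}$$

Here $\alpha_i(l)=l^{d/2}$ for $l\ge\eta L$. For $l<\eta L$, we take $\alpha_i(l)=C\eta^{-1}(\eta L)^{d/2}$ if $i\ge1$. Piece $0$ meets only one break, so for it we take $\alpha_0(l)=C\eta^{-1/2}(\eta L)^{d/2}\le CL^{d/2}$.

Let $\tau=(1+d/2)/L=(s+1)/N$. Then $\sup_l\alpha_0(l)e^{-\tau l}\le C\tau^{-d/2}$. For $i\ge1$, summing over the nonnegative multiples of $b$,

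$$b\sum_l\alpha_i(l)e^{-\tau l}\le e^{\tau b}\frac{\Gamma(1+d/2)}{\tau^{1+d/2}}+C\eta^{d/2}L^{1+d/2}\le(1+C\sqrt\eta)\frac{\Gamma(1+d/2)}{\tau^{1+d/2}}.$$

The lengths sum to $b\lfloor N/b\rfloor\le N$, so $l_1,\dots,l_K$ determine $l_0$. Insert the factor $\exp(\tau(N-\sum_il_i))\ge1$ in (17), apply the last two bounds, and use

$$e^{s+1}\tau^{-s}\le C\sqrt K\,N^s/\Gamma(s+1).$$

By (7), expression (17) is at most $CK\exp(F+\theta(E-E_1)+CK\sqrt\eta)$. Also $\theta(E-E_1)\le C+CK\eta^{1/4}$.

Adding over $\theta$, we obtain a measure on codewords with total mass at most

$$\Omega=CK^2\exp(F+CK\eta^{1/4}).$$

For every $x\in\mathcal P$, it gives mass at least one to the codewords satisfying (14).

*5) Selecting the Codebook:* Apply Proposition 4 at distortion $\Delta/(16K)^2$, and choose a point of $\mathcal P$ in each covering ball that meets it. This gives a net $\mathcal N\subset\mathcal P$ of radius $\sqrt E/(8K)$ with

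$$\ln|\mathcal N|\le H(\Delta)+s\ln(256K^2)+CK\le F+C_4K\ln2K.$$

Draw $\lceil C_4\Omega K\ln2K\rceil$ independent codewords from the normalized measure. For a given net point, the probability that none satisfies (14) is at most $\exp(-C_4K\ln2K)$. Some draw therefore misses at most $e^F$ net points. Add those points to the codebook. They belong to $\mathcal S$, so they are allowed in both problems.

By the triangle inequality, every $x\in\mathcal P$ is within $\sqrt E$ of a codeword. The codebook has at most $CK^4\exp(F+CK\eta^{1/4})$ elements, and $\eta^{1/4}=\varepsilon^{1/32}$. ∎

## REFERENCES

[1] P. L. Dragotti and M. Vetterli, "Wavelet footprints: Theory, algorithms, and applications," *IEEE Trans. Signal Processing*, vol. 51, 2003.

[2] P. Prandoni and M. Vetterli, "Approximation and compression of piecewise smooth functions," *Phil. Trans. R. Soc. Lond. A*, vol. 357, 1999.

[3] R. Shukla, P. L. Dragotti, M. N. Do, and M. Vetterli, "Rate-distortion optimized tree-structured compression algorithms for piecewise polynomial images," *IEEE Trans. Image Processing*, vol. 14, 2005.

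[4] A. Maleki and G. Carlsson, "ε-entropy of piecewise polynomial functions and tree partitioning compression," in *Proc. ICASSP*, 2008.

[5] B. Ettinger, N. Sarig, and Y. Yomdin, "Linear versus non-linear acquisition of step-functions," arXiv:math/0701791, 2007.

[6] A. B. Wagner and J. Ballé, "Neural networks optimally compress the sawbridge," arXiv:2011.05065, 2020.

[7] F. Aurzada, S. Dereich, M. Scheutzow, and C. Vormoor, "High resolution quantization and entropy coding of jump processes," arXiv:0712.0964, 2007.

[8] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[9] C. A. Rogers, "A note on coverings," *Mathematika*, vol. 4, 1957.

[10] J. R. M. Hosking, "Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics," *J. Statist. Plann. Inference*, vol. 137, 2007.

[11] A. Jordan, F. Krüger, and S. Lerch, "Evaluating probabilistic forecasts with scoringRules," *J. Statist. Software*, vol. 90, no. 12, 2019.

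[12] M. G. Krein and M. A. Rutman, "Linear operators leaving invariant a cone in a Banach space," *Uspekhi Mat. Nauk*, vol. 3, 1948.
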